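\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathfrak{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dv}{div}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
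\newtheorem{example}[theorem]{Example}

\title{Propagation of chaos for McKean--Vlasov FBSDEs with jumps:
full-tuple law dependence at a rate set by the forward dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove quantitative propagation of chaos for McKean--Vlasov forward--backward SDEs
with jumps whose coefficients depend on the joint law of $(X,Y,Z,U)$, where the jump
integrand $U$ lies in the possibly infinite-dimensional space $L^2(\nu)$. We assume that
the coefficients are deterministic and Lipschitz, with a distance $W_p$, $1\le p\le2$,
on laws; that the system is $G$-monotone or has an autonomous forward equation; and that
$\sup_t|X_t|$ has a moment of order $q>2p$. No smoothness or non-degeneracy is needed.

Empirical measures in $L^2(\nu)$ can converge arbitrarily slowly. Nevertheless, the
$N$-particle system converges at an algebraic rate whose exponent involves no dimension
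other than the dimension $n$ of $X$. The exponent is optimal if $p=1$, if $n\le2$, or
if the forward coefficients depend on $(Z,U)$ only through the law. In the remaining
cases the mean-square error is $O(N^{-2/(n+2p-2)})$. The proof rests on a spatial
regularity estimate for $(Z,U)$, obtained by projecting onto the graph of the decoupling
field in an indefinite metric. The same estimate shows that the law of the whole tuple
can be quantised, in time-integrated mean square, at the optimal rate for $\R^n$.
\end{abstract}

\section{Introduction}

We prove convergence rates, at arbitrary jump activity, for the particle approximation
of the system
\begin{equation}\label{eq:mv}
\left\{\begin{aligned}
X_t&=\xi+\int_0^t b(s,\Theta_s,\mu_s)\dd s+\int_0^t\Sigma(s,\Theta_s,\mu_s)\dd M_s,\\
Y_t&=g(X_T,\rho_T)+\int_t^T f(s,\Theta_s,\mu_s)\dd s-\int_t^T K_s\dd M_s .
\end{aligned}\right.
\end{equation}
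The noise $M=(W,\widetilde\Pi)$ consists of a $d$-dimensional Brownian motion and a
compensated Poisson random measure with $\sigma$-finite intensity $\nu$. We collect the
two forward noise coefficients in $\Sigma=(\sigma,h)$ and the two backward integrands in
$K=(Z,U)$, so that
\[
K_s\dd M_s=Z_s\dd W_s+\int_E U_s(e)\,\widetilde\Pi(\mathrm ds,\mathrm de).
\]
The unknown is $\Theta=(X,Y,K)$ with $X_t\in\R^n$ and $Y_t\in\R^m$. The measure
arguments are $\mu_t=\Law(\Theta_t)$ and $\rho_T=\Law(X_T)$.

Feng and Garry~\cite{FG} proved that \eqref{eq:mv} is well posed under $G$-monotonicity.
The novelty of their setting is that the coefficients may read the law of $U$. In their
dealer market, for instance, this is the population's distribution of valuation curves.
Such an equation is meant to describe a large finite population, namely the system
\begin{equation}\label{eq:part}
\left\{\begin{aligned}
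X^i_t&=\xi^i+\int_0^t b(s,\Theta^i_s,\mu^N_s)\dd s
 +\int_0^t\Sigma(s,\Theta^i_s,\mu^N_s)\dd M^i_s,\\
Y^i_t&=g(X^i_T,\rho^N_T)+\int_t^T f(s,\Theta^i_s,\mu^N_s)\dd s
 -\sum_{j=1}^N\int_t^T K^{ij}_s\dd M^j_s .
\end{aligned}\right.
\end{equation}
Here $(\xi^i,M^i)_{i\le N}$ are independent copies of $(\xi,M)$,
$\Theta^i=(X^i,Y^i,K^{ii})$, and $\mu^N_t$, $\rho^N_T$ are the empirical measures of the
$\Theta^i_t$ and the $X^i_T$. We ask how large $N$ must be for \eqref{eq:mv} to
approximate \eqref{eq:part}.

Synchronous coupling~\cite{Sznitman} reduces the question to the distance between
$\mu_t$ and the empirical measure of $N$ independent samples from it. In finite
dimension one then quotes Fournier and Guillin~\cite{FouGui}. Without jumps this gives
the rate for dimension $n+m+md$, provided $Z$ has enough moments. With an
infinite-dimensional $L^2(\nu)$ it gives nothing: even a bounded law on a Hilbert space
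can be sampled arbitrarily slowly (Example~\ref{ex:random}).

One expects $K_t$ to be a function of $X_t$, but that helps only if the function is
regular. The available regularity is a Lipschitz bound on the decoupling field $\varphi$
in $Y_t=\varphi(t,X_t)$. Even for additive L\'evy noise, where
$U_t(e)=\varphi(t,X_{t-}+e)-\varphi(t,X_{t-})$, this bound yields only the squared
modulus $\int\min\{|x-x'|,|e|\}^2\nu(\mathrm de)$, which need not decay like any power.
It yields no modulus for $Z$. When $\Sigma$ depends on $K$, the effective coefficients
of the forward equation are themselves not known to be continuous.

The closest earlier results concern finite-dimensional laws or more special
interactions. Buckdahn, Djehiche, Li and Peng~\cite{BDLP} treat interactions of
expectation type. Lauri\`ere and Tangpi~\cite{LT} obtain Wasserstein rates for backward
particles interacting through their values, and Papapantoleon, Saplaouras and
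Theodorakopoulos~\cite{PST} extend backward propagation of chaos to discontinuous
martingales. Bayraktar and Horikawa~\cite{BH} prove rates for extended mean-field games
with volatility control. Gao, Hu and Wen~\cite{GHW} allow interaction through the
diagonal integrands and obtain sharp dimension-free rates. Rates of that kind require
more than Lipschitz dependence on the measure (Proposition~\ref{prop:lower}). We know of
no earlier rate for general Lipschitz dependence on the law of an $L^2(\nu)$-valued
integrand.

We show that the law of the full tuple behaves like an $n$-dimensional one. The
following results hold for deterministic Lipschitz coefficients, under the monotonicity
of~\cite{FG} or for an autonomous forward equation:
\begin{enumerate}[label=(\roman*)]
\item there is a deterministic field $w$ on $[0,T]\times\R^{n+m}$ with
\[
\E\int_0^T|w(t,(X_t,Y_t)+\zeta)-K_t|^2\dd t\le C|\zeta|^2\qquad\text{for a.e.\ }\zeta
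\]
(Theorem~\ref{thm:trans});
\item if $\sup_t|X_t|\in L^q$ with $q>2$, the time-integrated squared error of
quantising $\mu_t$ with $N$ points is $O(N^{-2/n})$ (Theorem~\ref{thm:quant});
\item if the coefficients are $W_p$-Lipschitz and $q>2p$, then \eqref{eq:part}
converges at an algebraic rate that does not depend on $m$, $d$ or $\nu$
(Theorem~\ref{thm:poc});
\item the exponent in (ii) is optimal, and so is the exponent in (iii) when $p=1$, when
$n\le2$, or when $b$ and $\Sigma$ see $K$ only through its law
(Proposition~\ref{prop:lower}).
\end{enumerate}

The main step is (i), a spatial counterpart of Zhang's $L^2$-regularity in
time~\cite{Zhang}. We find a quadratic form on $\R^{n+m}$ that is positive on chords of
the graph of $\varphi$ and, up to lower-order terms, negative on differences of noise
coefficients. We use it to project points onto the graph, and let $w$ be the integrand
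at the projected point. The associated ``squared distance'' from $(X_t,Y_t)+\zeta$ to
the graph is bounded by $C|\zeta|^2$, and its drift dominates the integrand in~(i).
Up to a quadratic term, this distance is an analogue of Fitzpatrick's
function~\cite{Fitz} of a monotone graph. Describing the graph as the zero set of a
function on $\R^{n+m}$ goes back to Ma and Yong~\cite{MY}. The passage from (ii) to
(iii) adapts the multiscale coupling of~\cite{DSS,FouGui,WB}.

Section~\ref{sec:model} fixes the setting and Section~\ref{sec:main} states the
theorems. Their proofs occupy Section~\ref{sec:proof}. Examples follow in
Section~\ref{sec:ex} and open questions in Section~\ref{sec:concl}.
Appendix~\ref{app} reduces the diagonal Lipschitz condition of~\cite{FG} to a global
one.

\section{The Brownian--Poisson system and its particle approximation}\label{sec:model}

Fix $T>0$ and a $\sigma$-finite measure $\nu$ on a countably generated space $E$. The
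initial value $\xi$, the Brownian motion $W$ and the Poisson measure $\Pi$ are
independent, and $(\F_t)$ is the augmented filtration they generate. The particle system
uses the filtration generated by all $N$ copies. Both filtrations have the predictable
representation property. Put
\[
\KK:=\R^d\oplus L^2(\nu;\R),\qquad \HH:=\R^n\times\R^m\times\KK^m .
\]
Thus $\Sigma$ takes values in $\KK^n$ and $K$ in $\KK^m$. All Hilbert norms are written
$|\cdot|$. A point of $\HH$ is $\theta=(x,y,k)$, and we abbreviate
\[
v:=(x,y),\qquad V:=(X,Y),\qquad F:=(b,\Sigma,f).
\]
A solution has c\`adl\`ag adapted $X,Y$, predictable $K$, and
\[
\|\Theta\|^2:=\E\sup_t|X_t|^2+\E\sup_t|Y_t|^2+\E\int|K_t|^2\dd t<\infty .
\]
Coefficients inside stochastic integrals are evaluated at left limits, and
$t\mapsto\mu_t$ is a Borel version of the law flow~\cite[Lemma~A.1]{FG}.

\begin{assumption}[Lipschitz coefficients]\label{ass:lip}
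The maps $F$ and $g$ are deterministic and Borel. There are $p\in[1,2]$ and $L\ge1$ such
that, for a.e.\ $t$ and all arguments, with laws in $\mathcal P_2$,
\begin{align*}
|F(t,\theta,\mu)-F(t,\theta',\mu')|&\le L\bigl(|\theta-\theta'|+W_p(\mu,\mu')\bigr),\\
|g(x,\rho)-g(x',\rho')|&\le L\bigl(|x-x'|+W_p(\rho,\rho')\bigr).
\end{align*}
Moreover $\E|\xi|^2+|g(0,\delta_0)|^2+\int_0^T|F(t,0,\delta_0)|^2\dd t\le L^2$.
\end{assumption}

Let $\Theta,\Theta'$ be square-integrable $\HH$-valued variables on any probability
space. We write $\delta$ for differences, each coefficient being evaluated at a variable
and its own law. For $G\in\R^{m\times n}$ set
\[
\mathcal I_t:=\E\bigl[\inner{G\delta b}{\delta Y}+\inner{G\delta\Sigma}{\delta K}
-\inner{G\delta X}{\delta f}\bigr],\qquad
\mathcal T:=\E\inner{G\delta X}{\delta g}.
\]

\begin{assumption}[Structure]\label{ass:str}
One of the following holds. In (A) and (B), $\beta>0$ and $G$ are fixed, $G$ has
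operator norm at most $L$, and the inequalities hold for a.e.\ $t$ and all
$\Theta,\Theta'$.
\begin{enumerate}[label=(\Alph*)]
\item $\mathcal I_t\le-\beta\,\E[|\delta Y|^2+|\delta K|^2]$ and $\mathcal T\ge0$.
\item $\mathcal I_t\le-\beta\,\E|\delta X|^2$ and $\mathcal T\ge\beta\,\E|\delta X|^2$.
\item $b$ and $\Sigma$ depend only on $t$, $x$ and the $x$-marginal of $\mu$.
\end{enumerate}
\end{assumption}

\begin{remark}[The class of Feng and Garry]
Every system covered by~\cite[Theorem~3.5]{FG} is covered here with $p=2$. Their
monotonicity gives (A) when $m\le n$ and their constant $\beta_1$ is positive, and it
gives (B) otherwise. Their Lipschitz bound is required only along pairs
$(\Theta,\Law(\Theta))$. By Lemma~\ref{lem:ext} it can be made global without changing
\eqref{eq:mv} or \eqref{eq:part}.
\end{remark}

The rates use one more condition, which concerns the forward state alone:
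\begin{equation}\label{eq:mom}
\mathsf M_q:=\E\sup_{t\le T}|X_t|^q<\infty .
\end{equation}

\begin{remark}[Forward moments]\label{rem:mom}
By Lemma~\ref{lem:growth}, $|b|+|\Sigma|\le C(\kappa(t)+|X_t|)$ along the solution, for
a deterministic $\kappa\in L^2(0,T)$. Without jumps, the BDG and Gr\"onwall inequalities
therefore give \eqref{eq:mom} as soon as $\xi\in L^q$. With jumps it suffices to assume
in addition that $\|h(t,\theta,\mu_t)\|_{L^q(\nu)}\le C(1+|x|+|y|)$, by Kunita's
inequality~\cite[Theorem~4.4.23]{Applebaum}. Example~\ref{ex:dealer} verifies
\eqref{eq:mom} for a jump coefficient with feedback from $U$.
\end{remark}

Both \eqref{eq:mv} and \eqref{eq:part} are uniquely solvable (Lemma~\ref{lem:stab}).
Let $\bar\Theta^i$ solve \eqref{eq:mv} with data $(\xi^i,M^i)$, and let $\bar\mu^N_t$
and $\bar\rho^N_T$ be the empirical measures of the independent variables
$\bar\Theta^i_t$ and $\bar X^i_T$. The error to be estimated is
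\begin{multline*}
\mathcal E_N:=\frac1N\sum_{i=1}^N\E\Bigl[\sup_t|X^i_t-\bar X^i_t|^2
+\sup_t|Y^i_t-\bar Y^i_t|^2\\
+\int_0^T\Bigl(|K^{ii}_t-\bar K^i_t|^2+\sum_{j\ne i}|K^{ij}_t|^2\Bigr)\dd t\Bigr].
\end{multline*}

\section{Main results}\label{sec:main}

\begin{theorem}[Spatial regularity of the integrands]\label{thm:trans}
Under Assumptions~\ref{ass:lip} and~\ref{ass:str} there is a Borel map
$w:[0,T]\times\R^{n+m}\to\KK^m$ such that, for every stopping time $\tau\le T$ and
Lebesgue-a.e.\ $\zeta\in\R^{n+m}$,
\begin{equation}\label{eq:trans}
\E\int_\tau^T|w(t,V_t+\zeta)-K_t|^2\dd t\le C\,|\zeta|^2\,\Prob(\tau<T).
\end{equation}
The constant depends only on $T,L,\beta$.
\end{theorem}

Write $\mathsf e_N(\mu)$ for the infimum of $W_2(\mu,\mu')$ over probability measures
$\mu'$ carried by at most $N$ points.

\begin{theorem}[Quantisation of the full-tuple law]\label{thm:quant}
Let Assumptions~\ref{ass:lip} and~\ref{ass:str} hold, and let \eqref{eq:mom} hold for
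some $q>2$. Then
\[
\int_0^T\mathsf e_N(\mu_t)^2\dd t\le C\,m\,N^{-2/n}\qquad(N\ge1),
\]
where $C$ depends only on $T,L,\beta,n,q,\mathsf M_q$.
\end{theorem}

For $a\in\{1,p\}$ define
\begin{equation}\label{eq:rate}
r_a(N):=\begin{cases}
N^{-1/p},& n<2a,\\
N^{-1/p}\log^2(1+N),& n=2a,\\
N^{-2/(n+2p-2a)},& n>2a.
\end{cases}
\end{equation}
Apart from the power of the logarithm, $r_p$ is the classical rate for the squared
$W_p$-error of empirical measures in $\R^n$.

\begin{theorem}[Propagation of chaos]\label{thm:poc}
Let Assumptions~\ref{ass:lip} and~\ref{ass:str} hold, and let \eqref{eq:mom} hold for
some $q>2p$. Then
\begin{equation}\label{eq:poc}
\mathcal E_N+\E\int_0^T\bigl(W_p(\bar\mu^N_t,\mu_t)^2+W_p(\mu^N_t,\mu_t)^2\bigr)\dd t
\le C\,m\,r_1(N)\qquad(N\ge1).
\end{equation}
If $b(t,x,y,k,\mu)$ and $\Sigma(t,x,y,k,\mu)$ do not depend on $k$, then \eqref{eq:poc}
holds with $r_p$ in place of $r_1$. The constant depends only on
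$T,L,\beta,n,p,q,\mathsf M_q$, and in particular not on $d$ or $\nu$.
\end{theorem}

For the class of~\cite{FG} with $q>4$, the bound is thus $N^{-1/2}$ for $n=1$,
$N^{-1/2}\log^2(1+N)$ for $n=2$, and $N^{-2/(n+2)}$ for $n\ge3$. For $W_1$-Lipschitz
coefficients it is $N^{-1}$, $N^{-1}\log^2(1+N)$ and $N^{-2/n}$ respectively.

\begin{proposition}[Lower bounds]\label{prop:lower}
For every $n\ge1$ and $p\in[1,2]$ there is a system satisfying
Assumptions~\ref{ass:lip} and~\ref{ass:str}(B), with $b=\Sigma=0$ and bounded $X$, for
which $\mathcal E_N\ge c\,N^{-\min\{1/p,\,2/n\}}$ with $c>0$. There is also such a
system with $\mathsf e_N(\mu_t)^2\ge cN^{-2/n}$ for all $t$.
\end{proposition}

\begin{proof}
Take $m=n$, $G=I$, $f=x$ and $g(x,\rho)=x+\frac12W_p(\rho,\rho_0)e_1$, where
$\rho_0=\Law(\xi)$ and $e_1$ is a unit vector. Then (B) holds with $\beta=\frac12$. The
particles are
\[
X^i_t=\xi^i,\qquad Y^i_t=(1+T-t)\xi^i+\tfrac12W_p(\rho^N_T,\rho_0)e_1,\qquad K^{ij}=0,
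\]
so $\mathcal E_N=\frac14\E W_p(\rho^N_T,\rho_0)^2$. If $\rho_0$ is uniform on
$\{0,e_1\}$, then $W_p^p$ is the deviation of a sample frequency from $\frac12$, which
gives $\mathcal E_N\ge cN^{-1/p}$. If $\rho_0$ is uniform on $[0,1]^n$, then $N$ balls
of radius $cN^{-1/n}$ cover at most half of its mass. This bounds both $\mathcal E_N$
and $\mathsf e_N(\mu_t)^2$ below by $cN^{-2/n}$.
\end{proof}

The exponent of $r_p$ is therefore always optimal, and that of $r_1$ is optimal when
$p=1$ or $n\le2$.

\section{Proof of the main results}\label{sec:proof}

We first freeze the law and construct the decoupling field and the indefinite form
(Sections~\ref{sub:stab} and~\ref{sub:form}). Projection onto the graph gives
Theorem~\ref{thm:trans} (Section~\ref{sub:trans}). Gaussian averages of $w$ give
codebooks at every scale, and hence Theorem~\ref{thm:quant} (Section~\ref{sub:code}).
Section~\ref{sub:occ} proves the additional estimate needed for $r_p$.
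Section~\ref{sub:poc} links the scales and proves Theorem~\ref{thm:poc}.

Up to the end of Section~\ref{sub:trans}, the constants $c,C>0$ depend only on
$T,L,\beta$. Afterwards they may also depend on $n,p,q,\mathsf M_q$.

\subsection{Stability}\label{sub:stab}

Once \eqref{eq:mv} is solved, the \emph{frozen system} is the law-free FBSDE with
coefficients $F(t,\cdot,\mu_t)$ and $g(\cdot,\rho_T)$. It may be started at any time $s$
from any $\eta\in L^2(\F_s)$. A \emph{forcing} is a square-integrable predictable
process added to $F$, together with a square-integrable $\F_T$-measurable variable added
to $g$. For \eqref{eq:part}, all squared norms and pairings are averaged over $i$, and
the norm of the $i$th integrand is $(\sum_j|K^{ij}|^2)^{1/2}$.

The next lemma is the continuation argument of~\cite{PW,FG}. We indicate the proof
because the off-diagonal $K^{ij}$ carry no dissipation.

\begin{lemma}\label{lem:stab}
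The systems \eqref{eq:mv} and \eqref{eq:part} and the frozen system have unique
solutions for all square-integrable initial values and all forcings. Two solutions of
the same system satisfy $\|\delta\Theta\|^2\le CP$, where $P$ is the squared
$L^2$-distance between their initial values and forcings.
\end{lemma}

\begin{proof}
\emph{Step 1 (inherited monotonicity).} Let $(\Theta,\Theta')$ be uniformly distributed
over $N$ given pairs of points. Then (A) or (B) becomes the corresponding inequality for
\eqref{eq:part}. For the frozen system, let $(\Theta,\Theta')=(\theta,\theta')$ on an
event of probability $\varepsilon$, and let $\Theta=\Theta'$, with conditional law
$\mu_t$, on its complement. Divide by $\varepsilon$ and let $\varepsilon\to0$. By
Assumption~\ref{ass:lip}, the inequality for $\mathcal I_t$ then holds pointwise for
$F(t,\cdot,\mu_t)$. The same argument applies to $g(\cdot,\rho_T)$.

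\emph{Step 2 (a priori estimate).} Multiply $F$ and $g$ by $\lambda\in(0,1]$. Let
$K^\circ$ be the part of the integrand that the coefficients see: the diagonal in
\eqref{eq:part}, and all of $K$ otherwise. Let $P'\le P$ be the contribution of the
forcings. Bound $W_p$ by the synchronous coupling. Gr\"onwall's lemma for $\delta X$
and It\^o's formula for $e^{Ct}|\delta Y_t|^2$ give the standard estimates
\begin{align}
\E\sup_t|\delta X_t|^2&\le C(P+\mathcal D_A),&
\mathcal D_A&:=\E\int(|\delta Y|^2+|\delta K^\circ|^2)\dd t,\label{eq:fwd}\\
\E\sup_t|\delta Y_t|^2+\E\int|\delta K|^2\dd t&\le C(P'+\mathcal D_B),&
\mathcal D_B&:=\E|\delta X_T|^2+\E\int|\delta X|^2\dd t.\label{eq:bwd}
\end{align}
In case (C) the term $\mathcal D_A$ is absent, so $\|\delta\Theta\|^2\le CP$. Otherwise
let $\mathcal D$ be $\mathcal D_A$ in case (A) and $\mathcal D_B$ in case (B). The two
estimates combine to give $\|\delta\Theta\|^2\le C(P+\mathcal D)$. The covariation of
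$X^i$ and $Y^i$ involves only $K^{ii}$, so for all three systems It\^o's formula for
$\inner{G\delta X}{\delta Y}$ gives
\begin{equation}\label{eq:pair}
\lambda\beta\,\mathcal D\le\E\inner{G\delta X_s}{\delta Y_s}+C\sqrt{P'}\,\|\delta\Theta\|,
\end{equation}
where $s$ is the initial time. The right-hand side is at most
$C\sqrt P\,\|\delta\Theta\|$. Hence $\|\delta\Theta\|^2\le C\lambda^{-2}P$.

\emph{Step 3 (continuation).} Evaluate the coefficients at a trial process, and solve
the resulting equations by integration and martingale representation. This map is
$C\lambda$-Lipschitz, so the system is uniquely solvable for every forcing when
$\lambda\le\lambda_*$, for some $\lambda_*=\lambda_*(T,L)>0$. Suppose it is so at some
$\lambda\ge\lambda_*$, and treat $\varepsilon(F,g)$, evaluated at a trial process, as an
additional forcing. By Step~2 this defines a contraction whenever
$\varepsilon\le c\lambda_*$. Finitely many steps reach $\lambda=1$.
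\end{proof}

The zero process solves \eqref{eq:mv} with zero initial value and forcing
$-(F(\cdot,0,\delta_0),g(0,\delta_0))$. Hence $\|\Theta\|\le C$, and
\[
\kappa(t):=1+|F(t,0,\mu_t)|\quad\text{satisfies}\quad\int_0^T\kappa(t)^2\dd t\le C .
\]

\subsection{The decoupling field and an indefinite form}\label{sub:form}

Let $\Theta^{s,\eta}$ be the unforced frozen solution started from $(s,\eta)$. The
solution of \eqref{eq:mv} is $\Theta^{0,\xi}$. For $x\in\R^n$ we may construct
$\Theta^{s,x}$ in the filtration of the noise increments after $s$. It is therefore
independent of $\F_s$, and $\varphi(s,x):=Y^{s,x}_s$ is deterministic. Put
\[
\gamma_s(x):=(x,\varphi(s,x)).
\]
By Lemma~\ref{lem:stab}, $\gamma_s$ is $C$-Lipschitz and
$\|\Theta^{s,x}\|\le C(1+|x|)$. For finitely valued $\eta$, uniqueness gives
$\Theta^{s,\eta}=\sum_x\one_{\{\eta=x\}}\Theta^{s,x}$. By approximation, for all
$\eta,\eta'\in L^2(\F_s)$ and with $\E_s:=\E[\,\cdot\mid\F_s]$,
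\begin{equation}\label{eq:cond}
\begin{gathered}
V^{s,\eta}_s=\gamma_s(\eta),\qquad
\E_s\sup_t|V^{s,\eta}_t-V^{s,\eta'}_t|^2\le C|\eta-\eta'|^2,\\
\E_s\int_s^tK^{s,\eta}_r\dd r=\Bigl(\E\int_s^tK^{s,x}_r\dd r\Bigr)\Big|_{x=\eta}.
\end{gathered}
\end{equation}
Restricting a frozen solution to $[t,T]$ shows that $V_t=\gamma_t(X_t)$ almost surely,
for every $t$. The field $\varphi$ is jointly continuous, because
$|\varphi(s,x)-\varphi(t,x)|\le|\E[Y^{s,x}_s-Y^{s,x}_t]|+C\,\E|X^{s,x}_t-x|$.

We write a frozen solution as
\[
\mathrm dV_t=D_t\dd t+S_t\dd M_t,\qquad D=(b,-f),\qquad S=(\Sigma,K)\in\KK^{n+m}.
\]
A quadratic form $\Lambda(v)=\sum\Lambda_{ij}v_iv_j$ on $\R^{n+m}$ extends to
$\KK^{n+m}$ by $\Lambda(S)=\sum\Lambda_{ij}\inner{S_i}{S_j}$. Its symmetric bilinear
form is written $\Lambda(\cdot,\cdot)$.

\begin{lemma}[Separating form]\label{lem:form}
There is a quadratic form $\Lambda$ of operator norm at most $C$ such that
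\begin{equation}\label{eq:pos}
\Lambda\bigl(\gamma_t(x)-\gamma_t(x')\bigr)\ge c\,|\gamma_t(x)-\gamma_t(x')|^2
\qquad\text{for all }t,x,x',
\end{equation}
and, for a.e.\ $t$ and all $\theta,\theta'\in\HH$, with
$\delta\Sigma=\Sigma(t,\theta,\mu_t)-\Sigma(t,\theta',\mu_t)$,
\begin{equation}\label{eq:neg}
\Lambda\bigl((\delta\Sigma,\delta k)\bigr)\le-c\,|\delta k|^2+C|\delta v|^2 .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to prove \eqref{eq:neg} when $\delta v=0$. The general case then follows
from the Lipschitz bound and Young's inequality. Write
$\delta\varphi=\varphi(t,x)-\varphi(t,x')$. We apply \eqref{eq:bwd} and \eqref{eq:pair}
to $\Theta^{t,x}$ and $\Theta^{t,x'}$, with $\lambda=1$ and $P'=0$.

\emph{Case (A).} Here $\inner{G\delta x}{\delta\varphi}\ge0$. When $\delta v=0$ we have
$\inner{G\delta\Sigma}{\delta k}\le-\beta|\delta k|^2$ and
$|\delta\Sigma|\le L|\delta k|$. Take
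$\Lambda(v)=\inner{Gx}{y}+\frac{\beta}{2L^2}|x|^2$.

\emph{Case (B).} By \eqref{eq:bwd}, both $|\delta\varphi|^2$ and
$\E\int|\delta b|^2\dd r$ are at most $C\mathcal D_B$. Since
$\delta x=\E\,\delta X_T-\E\int\delta b\dd r$, also $|\delta x|^2\le C\mathcal D_B$.
Thus \eqref{eq:pair} gives
$\inner{G\delta x}{\delta\varphi}\ge c_1(|\delta x|^2+|\delta\varphi|^2)$ for some
$c_1>0$. When $\delta v=0$ we have $\inner{G\delta\Sigma}{\delta k}\le0$. Take
$\Lambda(v)=\inner{Gx}{y}-\frac{c_1}2|y|^2$.

\emph{Case (C).} When $\delta v=0$ we have $\delta\Sigma=0$. Take
$\Lambda(v)=(1+\sup_t\Lip(\varphi(t,\cdot))^2)|x|^2-|y|^2$.
\end{proof}

\begin{lemma}[Growth of the integrands]\label{lem:growth}
Every frozen solution satisfies $|K_t|\le C_0(\kappa(t)+|X_t|)$,
$\mathrm dt\otimes\mathrm d\Prob$-a.e., with $C_0=C_0(T,L,\beta)$.
\end{lemma}

\begin{proof}
Fix $t<t'$ and $B\in\F_t$, and partition $[t,t']$ by points $t_i$. The conditional law
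of $V_{t_{i+1}}$ given $\F_{t_i}$ is carried by the range of $\gamma_{t_{i+1}}$.
Integrating \eqref{eq:pos} against two independent copies of this law gives
\[
\E_{t_i}\Lambda\bigl(V_{t_{i+1}}-\E_{t_i}V_{t_{i+1}}\bigr)\ge0 .
\]
The argument of $\Lambda$ equals $\int_{t_i}^{t_{i+1}}S\dd M+R_i$, where
$\sum_i\E|R_i|^2$ is at most the mesh times $\E\int|D|^2\dd r$. Multiply by $\one_B$,
sum, take expectations and let the mesh tend to zero. The It\^o isometry yields
$\E[\one_B\int_t^{t'}\Lambda(S_r)\dd r]\ge0$. Since $S$ is predictable,
$\Lambda(S)\ge0$ a.e. Now use \eqref{eq:neg} with $\theta'=0$, and
$|\Sigma(t,0,\mu_t)|\le\kappa(t)$:
\[
0\le\Lambda(S_t)\le-c|K_t|^2+C|V_t|^2+C\kappa(t)\bigl(|K_t|+|V_t|+\kappa(t)\bigr).
\]
The claim follows because $|V_t|\le C(1+|X_t|)$ and $\kappa\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trans}}\label{sub:trans}

We prove slightly more: a single field $w$ satisfies \eqref{eq:trans} for \emph{every}
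frozen solution $\Theta=\Theta^{s,\eta}$ and every stopping time $\tau$ with values in
$[s,T]$.

\emph{Step 1 (projection onto the graph).} For $v\in\R^{n+m}$ define
\[
H(t,v):=\sup_{x\in\R^n}\bigl[-\Lambda(v-\gamma_t(x))\bigr].
\]
Suppose that $v=\gamma_t(x_0)+\zeta$, and put $\delta\gamma=\gamma_t(x)-\gamma_t(x_0)$.
By \eqref{eq:pos},
\[
-\Lambda(\zeta-\delta\gamma)\le-\Lambda(\zeta)+C|\zeta||\delta\gamma|-c|\delta\gamma|^2,
\]
with equality at $x=x_0$. So the supremum is attained, and the maximisers form a compact
set. For each $t$, the measurable maximum theorem provides a Borel maximiser $\pi_t(v)$.
The same display gives
\begin{equation}\label{eq:proj}
|H(t,\gamma_t(x_0)+\zeta)|\le C|\zeta|^2,\qquad
|\pi_t(\gamma_t(x_0)+\zeta)-x_0|\le C|\zeta| .
\end{equation}

\emph{Step 2 (the field).} Let $t_i=i\Delta$ be a dyadic grid of $[0,T]$. For
$t\in(t_i,t_{i+1}]$ put
\[
w^\Delta(t,v):=\Bigl(\frac1\Delta\,\E\int_{t_i}^{t_{i+1}}K^{t_i,x}_r\dd r\Bigr)
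\Big|_{x=\pi_{t_i}(v)} .
\]
Taking $x_0=0$ in \eqref{eq:proj} gives $|\pi_t(v)|\le C(1+|v|)$. By
Lemma~\ref{lem:growth}, $|w^\Delta(t,v)|\le C(\kappa^\Delta(t)+|v|)$, where
$\kappa^\Delta$ is the average of $\kappa$ over the grid interval. Hence the $w^\Delta$
are bounded in $L^2(\mathrm dt\otimes e^{-|v|}\mathrm dv;\KK^m)$. Let $w$ be a Borel
version of a weak limit along a subsequence $\Delta\to0$. This choice does not involve
$s,\eta,\tau$.

\emph{Step 3 (one time step).} Fix $\zeta$ and a grid time $t_i\in[s,T)$, and set
$H_i:=H(t_i,V_{t_i}+\zeta)$. Let $\Theta'$ be the frozen solution started at $t_i$ from
$\pi_{t_i}(V_{t_i}+\zeta)$, and write $\delta V=V'-V$. By \eqref{eq:proj} and
\eqref{eq:cond},
\[
\E_{t_i}\sup_{t\ge t_i}|\delta V_t|^2\le C|\zeta|^2 .
\]
At time $t_i$ the point $V'$ is the maximiser. At time $t_{i+1}$ it lies on the graph,
so it is a competitor in the supremum. Therefore
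\[
H_i=-\Lambda(\zeta-\delta V_{t_i}),\qquad H_{i+1}\ge-\Lambda(\zeta-\delta V_{t_{i+1}}).
\]
Apply It\^o's formula to this quadratic function. Using \eqref{eq:neg},
$|\delta D|\le L(|\delta V|+|\delta K|)$ and Young's inequality, we get
\begin{align*}
\E_{t_i}H_{i+1}-H_i
&\ge\E_{t_i}\int_{t_i}^{t_{i+1}}
\bigl[2\Lambda(\zeta-\delta V_t,\delta D_t)-\Lambda(\delta S_t)\bigr]\dd t\\
&\ge c\,\E_{t_i}\int_{t_i}^{t_{i+1}}|\delta K_t|^2\dd t-C\Delta|\zeta|^2 .
\end{align*}
On $(t_i,t_{i+1}]$ set $V^\Delta_t:=V_{t_i}$ and
$K^\Delta_t:=\Delta^{-1}\E_{t_i}\int_{t_i}^{t_{i+1}}K_r\dd r$. Jensen's inequality and
\eqref{eq:cond} give
\begin{equation}\label{eq:step}
c\int_{t_i}^{t_{i+1}}|w^\Delta(t,V^\Delta_t+\zeta)-K^\Delta_t|^2\dd t
\le\E_{t_i}H_{i+1}-H_i+C\Delta|\zeta|^2 .
\end{equation}

\emph{Step 4 (summation).} Multiply \eqref{eq:step} by $\one_{\{\tau\le t_i\}}$, sum
over $i$ and take expectations. The increments of $H$ telescope, and
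$|H_i|\le C|\zeta|^2$ by \eqref{eq:proj}. If $\tau^\Delta$ is the first grid time not
before $\tau$, we obtain
\begin{equation}\label{eq:disc}
\E\int_{\tau^\Delta}^T|w^\Delta(t,V^\Delta_t+\zeta)-K^\Delta_t|^2\dd t
\le C|\zeta|^2\,\Prob(\tau<T).
\end{equation}
The comparison solution $\Theta'$ is restarted at every step, but the constant does not
depend on the number of steps.

\emph{Step 5 (passage to the limit).} Let $\psi\in C_c(\R^{n+m})$. Integrate
\eqref{eq:disc} against $\psi(\zeta)^2\dd\zeta$ and substitute $v=V^\Delta_t+\zeta$:
\[
\E\iint\bigl|\bigl(w^\Delta(t,v)-K^\Delta_t\bigr)\,\psi(v-V^\Delta_t)
\one_{\{t>\tau^\Delta\}}\bigr|^2\dd v\dd t
\le C\,\Prob(\tau<T)\int|\zeta|^2\psi(\zeta)^2\dd\zeta .
\]
Dyadic predictable rectangles generate the predictable $\sigma$-field, so martingale
convergence gives $K^\Delta\to K$ in $L^2$. On each set $\{|v|\le R\}$, the factor
$w^\Delta-K^\Delta$ thus converges weakly in $L^2$ to $w-K$. The remaining factor is
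bounded and converges a.e.\ to $\psi(v-V_t)\one_{\{t>\tau\}}$. So the product converges
weakly. Weak lower semicontinuity, followed by $R\to\infty$, gives \eqref{eq:trans}
integrated against $\psi^2$. As $\psi$ is arbitrary, \eqref{eq:trans} holds for a.e.\
$\zeta$.\qed

\subsection{Codebooks and proof of Theorem~\ref{thm:quant}}\label{sub:code}

Let $\mathsf n$ be the standard Gaussian measure on $\R^{n+m}$, and put
$w_r(t,v):=\int w(t,v+r\zeta)\,\mathsf n(\mathrm d\zeta)$. This is defined for a.e.\
$t$. A translate of $\mathsf n$ by a vector of length at most one has a density with
respect to $\mathsf n$ whose second moment is at most $e$. By Cauchy--Schwarz,
\[
\sup_{|v-V_t|\le r}|w_r(t,v)-K_t|^2
\le e\int|w(t,V_t+r\zeta)-K_t|^2\,\mathsf n(\mathrm d\zeta).
\]
Hence every frozen solution satisfies
\begin{equation}\label{eq:smooth}
\E\int_\tau^T\sup_{|v-V_t|\le r}|w_r(t,v)-K_t|^2\dd t\le C(n+m)\,r^2\,\Prob(\tau<T).
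\end{equation}
The average is taken in $\R^{n+m}$, but we shall evaluate it only on the
$n$-dimensional graph.

Let $A_0=[-1,1)^n$ and $A_j=[-2^j,2^j)^n\setminus[-2^{j-1},2^{j-1})^n$ for $j\ge1$. For
$\ell\ge0$, divide $[-2^j,2^j)^n$ into $2^{\ell n}$ congruent half-open cubes. Their
nonempty intersections with $A_j$, for all $j$, form a partition $\mathcal Q_\ell$ of
$\R^n$. These partitions are nested. A cell of $\mathcal Q_\ell$ in $A_j$ has diameter
at most $C2^{j-\ell}$ and volume at least $c\,2^{(j-\ell)n}$.

For such a cell $Q$, fix $x_Q\in Q$ and put $r=C_12^{j-\ell}$, with $C_1$ so large that
$\gamma_t(Q)$ always has diameter at most $r$. For $x\in Q$ define the codeword
\[
\vartheta_\ell(t,x):=\bigl(\gamma_t(x_Q),\ \mathsf P_{t,j}\,w_r(t,\gamma_t(x_Q))\bigr)\in\HH .
\]
Here $\mathsf P_{t,j}$ is the projection onto the centred ball of radius
$C_0(\kappa(t)+\sqrt n\,2^j)$. By Lemma~\ref{lem:growth} this ball contains $K_t$ when
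$X_t\in A_j$, so the projection does not increase the error. Put $\vartheta_{-1}:=0$.

For a frozen solution started at time $s$, let $\tau_0=s$. For $j\ge1$ let $\tau_j$ be
the first time at which a coordinate of $X$ has modulus at least $2^{j-1}$, capped at
$T$. For all $j\ge0$ and $\ell\ge-1$ we have
\begin{gather}
\E\int_s^T|\Theta_t-\vartheta_\ell(t,X_t)|^2\one_{A_j}(X_t)\dd t
\le C\,m\,4^{j-\ell}\,\Prob(\tau_j<T),\label{eq:code}\\
|\vartheta_\ell(t,x)|\le C\,2^j\kappa(t)\qquad(x\in A_j).\label{eq:size}
\end{gather}
Indeed, \eqref{eq:code} follows from \eqref{eq:smooth} when $\ell\ge0$ and from
Lemma~\ref{lem:growth} when $\ell=-1$. The bound \eqref{eq:size} holds by construction.
For the solution of \eqref{eq:mv}, Markov's inequality gives
\begin{equation}\label{eq:tail}
\Prob(\tau_j<T)\le C\,2^{-jq}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
Fix $\varepsilon>0$ with $2+2\varepsilon<q$, and an integer $J\ge0$. On $A_j$ use the
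codewords of level $\ell_j=\max\{-1,J-\lceil\varepsilon j\rceil\}$. At each time there
are at most $1+\sum_j2^{(J-\varepsilon j)n}\le C_22^{Jn}$ of them. By \eqref{eq:code}
and \eqref{eq:tail}, the integrated squared error is at most
\[
C\,m\sum_j4^{j-J+\varepsilon j}\,2^{-jq}\le C\,m\,4^{-J}.
\]
Take the largest $J$ with $C_22^{Jn}\le N$. If $N<C_2$, use the single point $0$.
\end{proof}

\subsection{From occupation bounds to Lebesgue bounds}\label{sub:occ}

Estimate \eqref{eq:code} weights each cell by its probability. To reach $r_p$ we also
need a bound that weights all cells equally.

\begin{lemma}\label{lem:occ}
Suppose that $b$ and $\Sigma$ do not depend on $k$. Let
$\mathsf g:[0,T]\times\R^n\to[0,\infty)$ be Borel, with $\mathsf g(t,\cdot)$ continuous
almost everywhere for each $t$. If $\E\int_s^T\mathsf g(t,X^{s,x}_t)\dd t\le1$ for all
$(s,x)$, then
\[
\int_0^T\!\!\int_{|x|\le R}\mathsf g(t,x)\dd x\dd t\le CR^n\qquad(R\ge1).
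\]
\end{lemma}

\begin{proof}
Choose a smooth $\chi:\R^n\to[0,1]$, equal to one on $\{|x|\le R\}$ and supported in
$\{|x|\le2R\}$, with $|\nabla\chi|\le C\sqrt\chi/R$ and $|\nabla^2\chi|\le C/R^2$.

\emph{Step 1 (change of variables).} We claim that, for $\eta\in H^1(\R^n;\R^n)$ and
Borel $\Phi:\R^n\to[0,1]$,
\begin{equation}\label{eq:cov}
\int\chi\Phi\dd x\le\int\Phi(x+\eta)\bigl(\chi+\dv(\chi\eta)\bigr)\dd x
+C\int\bigl(|\nabla\eta|^2+R^{-2}|\eta|^2\bigr)\dd x .
\end{equation}
By Lipschitz truncation~\cite[\S6.6.3]{EG}, there is a $\frac12$-Lipschitz map
$\tilde\eta$ such that $B:=\{\tilde\eta\ne\eta\}$ has measure at most
$C\int|\nabla\eta|^2$. (One extends $\eta$ from the set where the maximal function of
$|\nabla\eta|$ is small.) The map $x\mapsto x+\tilde\eta(x)$ is a bi-Lipschitz
bijection, so
\[
\int\chi\Phi\dd x=\int(\chi\Phi)(x+\tilde\eta)\det(I+\nabla\tilde\eta)\dd x .
\]
The set $B$ contributes at most $C|B|$. Almost everywhere off $B$, the gradient
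$\nabla\eta=\nabla\tilde\eta$ is bounded, and Taylor's formula gives
\[
\chi(x+\eta)\det(I+\nabla\eta)\le\chi+\dv(\chi\eta)
+C\bigl(|\nabla\eta|^2+R^{-2}|\eta|^2\bigr).
\]
Extending the main integral over $B$ costs at most
$\int_B|\dv(\chi\eta)|\le|B|+\int|\dv(\chi\eta)|^2$. This proves \eqref{eq:cov}.

\emph{Step 2 (one step of the flow).} By hypothesis, $X^{s,x}$ solves an SDE whose
coefficients $(b,\Sigma)(t,\gamma_t(x),\mu_t)$ are Lipschitz in $x$. On a grid $(t_i)$
put
\[
\eta(x):=X^{t_i,x}_{t_{i+1}}-x,\qquad
\varepsilon_i:=\int_{t_i}^{t_{i+1}}\kappa^2\dd t\ \ge\ t_{i+1}-t_i .
\]
Then $\E|\eta(x)-\eta(x')|^2\le C\varepsilon_i|x-x'|^2$ and
$|\E[\eta(x)-\eta(x')]|\le C\varepsilon_i|x-x'|$. By the difference-quotient criterion,
a jointly measurable version of $\eta$ lies almost surely in $H^1_{\rm loc}$. For a.e.\
$x$ with $|x|\le4R$,
\[
\E|\nabla\eta|^2+|\E\nabla\eta|+R^{-2}\,\E|\eta|^2+R^{-1}|\E\eta|\le C\varepsilon_i .
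\]
Consequently $|\E\dv(\chi\eta)|\le C\varepsilon_i$ and
$\E|\dv(\chi\eta)|^2\le C\chi\varepsilon_i$. Splitting into a covariance and a product
of means, we get
\[
\E\bigl[\Phi(x+\eta)\dv(\chi\eta)\bigr]
\le\tfrac14\chi\Var\Phi(x+\eta)+C\varepsilon_i\one_{\{|x|\le2R\}} .
\]
Apply \eqref{eq:cov} to $\chi(x/2)\eta(x)$, which equals $\eta$ on the support of
$\chi$, and take expectations:
\begin{equation}\label{eq:flow}
\int\chi\Phi\dd x\le\int\chi\,\bigl[\E\Phi(x+\eta)+\tfrac14\Var\Phi(x+\eta)\bigr]\dd x
+C\varepsilon_iR^n .
\end{equation}

\emph{Step 3 (absorbing the variance).} Put
\[
J_i(x):=\E\int_{t_i}^T\mathsf g(t,X^{t_i,x}_t)\dd t\in[0,1],\qquad
\mathsf g_i(x):=\E\int_{t_i}^{t_{i+1}}\mathsf g(t,X^{t_i,x}_t)\dd t .
\]
The Markov property gives $J_i=\mathsf g_i+\E J_{i+1}(x+\eta)$. Let
$\psi(\alpha)=\alpha-\alpha^2/4$, so that $\frac12\le\psi'\le1$ on $[0,1]$, and take
$\Phi=\psi(J_{i+1})$. Since $\Var\Phi(x+\eta)\le\Var J_{i+1}(x+\eta)$, the bracket in
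\eqref{eq:flow} is at most
\[
\psi\bigl(\E J_{i+1}(x+\eta)\bigr)\le\psi(J_i)-\tfrac12\mathsf g_i .
\]
Summing \eqref{eq:flow} over $i$ therefore gives
$\sum_i\int\chi\,\mathsf g_i\dd x\le CR^n$. As the mesh tends to zero,
$X^{t_i,x}_t\to x$ in probability, where $t_i$ is the last grid time before $t$. Fatou's
lemma completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poc}}\label{sub:poc}

Let $a=p$ if $b$ and $\Sigma$ do not depend on $k$, and let $a=1$ otherwise. Since
$r_p\le Cr_1$, it suffices to prove \eqref{eq:poc} with $r_a$. We identify a cell $Q$
with the set $\{\theta\in\HH:x\in Q\}$. For $Q\in\mathcal Q_\ell$, let $d_Q(t)$ be the
constant value of $\vartheta_\ell(t,\cdot)-\vartheta_{\ell-1}(t,\cdot)$ on $Q$. Norms
$\|\cdot\|_r$ are taken in $L^r(\mathrm dt\otimes\mathrm d\Prob)$.

\emph{Step 1 (size of the increments).} With sums over the cells of $\mathcal Q_\ell$ in
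$A_j$, define
\[
\mathsf A_{j\ell}(t)^2:=\sum_Q|d_Q(t)|^2\mu_t(Q),\qquad
\mathsf B_{j\ell}(t)^2:=2^{-\ell n}\sum_Q|d_Q(t)|^2 .
\]
By \eqref{eq:code}--\eqref{eq:tail},
\[
\|\mathsf A_{j\ell}\|_2\le C\sqrt m\,2^{j-\ell}2^{-jq/2},\qquad
\|\mathsf B_{j\ell}\|_2\le C\,2^j .
\]
Estimate \eqref{eq:code} holds from every starting point. So, when $b$ and $\Sigma$ do
not depend on $k$, Lemma~\ref{lem:occ} applies to
$\mathsf g=|\vartheta_\ell-\vartheta_{\ell-1}|^2\one_{A_j}/(Cm4^{j-\ell})$ with
$R=\sqrt n\,2^j$. Together with the lower bound on the volume of a cell, it gives
$\|\mathsf B_{j\ell}\|_2\le C\sqrt m\,2^{j-\ell}$. In both cases,
\begin{equation}\label{eq:AB}
\|\mathsf B_{j\ell}\|_2^{p-1}\|\mathsf A_{j\ell}\|_2
\le C\,m^{p/2}\,2^{-a\ell}\,2^{j(p-q/2)} .
\end{equation}

\emph{Step 2 (multiscale coupling).} Fix $J\ge0$, and couple $\bar\mu^N_t$ with $\mu_t$
as follows. Match as much mass as possible inside each cell of $\mathcal Q_J$. Then
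match as much of the remainder as possible inside each cell of $\mathcal Q_{J-1}$, and so
on. After $\mathcal Q_0$, match what is left arbitrarily. For every cell $Q$ of level at
most $J$, the mass matched inside $Q$ is $\min\{\bar\mu^N_t(Q),\mu_t(Q)\}$. Hence
exactly one of the two coupled points lies in $Q$ with probability
$|\bar\mu^N_t(Q)-\mu_t(Q)|$.

Decompose $\theta$ into the increments $\vartheta_\ell-\vartheta_{\ell-1}$,
$0\le\ell\le J$, and the remainder $\mathsf R(\theta)=\theta-\vartheta_J(t,x)$. The
$\ell$th increments of the two points agree when they lie in the same cell of
$\mathcal Q_\ell$. Minkowski's inequality gives
\begin{equation}\label{eq:chain}
\begin{gathered}
W_p(\bar\mu^N_t,\mu_t)\le\|\mathsf R\|_{L^2(\mu_t)}+\|\mathsf R\|_{L^2(\bar\mu^N_t)}
+2\sum_{\ell=0}^J\mathsf T_\ell(t)^{1/p},\\
\mathsf T_\ell(t):=\sum_{Q\in\mathcal Q_\ell}|d_Q(t)|^p\,|\bar\mu^N_t(Q)-\mu_t(Q)| .
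\end{gathered}
\end{equation}
By \eqref{eq:code} and \eqref{eq:tail}, the two remainder terms have $\|\cdot\|_2$-norm
at most $C\sqrt m\,2^{-J}$.

\emph{Step 3 (sampling).} We have $\E|\bar\mu^N_t(Q)-\mu_t(Q)|^2\le\mu_t(Q)/N$. There
are at most $2^{\ell n}$ cells in $A_j$, and $0\le p-1\le1$. So Cauchy--Schwarz and
Jensen's inequality give
\[
\sum_{Q\subset A_j}|d_Q|^p\sqrt{\mu_t(Q)}
\le\Bigl(\sum_{Q\subset A_j}|d_Q|^{2(p-1)}\Bigr)^{1/2}\mathsf A_{j\ell}
\le2^{\ell n/2}\,\mathsf B_{j\ell}^{p-1}\mathsf A_{j\ell}.
\]
Since $1\le2/p\le2$, Minkowski's inequality and then H\"older's inequality in time give
\[
\|\mathsf T_\ell\|_{2/p}
\le N^{-1/2}2^{\ell n/2}\sum_j\|\mathsf B_{j\ell}\|_2^{p-1}\|\mathsf A_{j\ell}\|_2
\le C\,m^{p/2}N^{-1/2}\,2^{\ell(n-2a)/2}.
\]
The last step uses \eqref{eq:AB} and $q>2p$. As
$\|\mathsf T_\ell^{1/p}\|_2=\|\mathsf T_\ell\|_{2/p}^{1/p}$, \eqref{eq:chain} yields
\begin{equation}\label{eq:opt}
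\|W_p(\bar\mu^N,\mu)\|_2
\le C\sqrt m\,\Bigl(2^{-J}+N^{-1/(2p)}\sum_{\ell=0}^J2^{\ell(n-2a)/(2p)}\Bigr).
\end{equation}
If $n\le2a$, take $J=\lceil\log_2N\rceil$. If $n>2a$, take $2^J$ within a factor two of
$N^{1/(n+2p-2a)}$. In each case
\[
\E\int_0^TW_p(\bar\mu^N_t,\mu_t)^2\dd t\le C\,m\,r_a(N).
\]
The same computation applies to $X_T$, without the time integral and with codewords
$x_Q$. Their increments are at most $C2^{j-\ell}$ on $A_j$, so \eqref{eq:AB} again
holds. Thus $\E W_p(\bar\rho^N_T,\rho_T)^2\le Cr_a(N)$.

\emph{Step 4 (comparison of the two systems).} Put
$\bar K^{ij}:=\one_{\{i=j\}}\bar K^i$. The independent copies then solve
\eqref{eq:part} with the forcing
\[
F(t,\bar\Theta^i_t,\mu_t)-F(t,\bar\Theta^i_t,\bar\mu^N_t),\qquad
g(\bar X^i_T,\rho_T)-g(\bar X^i_T,\bar\rho^N_T).
\]
By Assumption~\ref{ass:lip} and Lemma~\ref{lem:stab},
\[
\mathcal E_N\le C\Bigl(\E\int_0^TW_p(\bar\mu^N_t,\mu_t)^2\dd t
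+\E W_p(\bar\rho^N_T,\rho_T)^2\Bigr)\le C\,m\,r_a(N).
\]
Finally, pairing $\Theta^i$ with $\bar\Theta^i$ gives
$\E\int_0^TW_p(\mu^N_t,\bar\mu^N_t)^2\dd t\le C\mathcal E_N$. The triangle inequality
completes the proof of \eqref{eq:poc}.\qed

\section{Examples}\label{sec:ex}

The first two examples apply Theorem~\ref{thm:poc} with and without jumps. The third
shows that its sampling estimate fails for random coefficients.

\begin{example}[Nonlinear functionals of a law on curves]\label{ex:dealer}
This is a variant of the models in~\cite[Examples~5.4 and~5.5]{FG}. Let $n=m=d=1$ and
$k=(z,u)$, and write $\mu^U$ for the $u$-marginal of $\mu$. Take
\[
b=-\beta_1y,\qquad\sigma=\sigma_c-\beta_1z,\qquad
h=h_c-\beta_1u+\Psi(\mu^U)\,\hat h,
\]
and let $f$ and $g$ be nondecreasing Lipschitz functions of $x$. Here $\Psi$ is any
bounded $W_p$-Lipschitz functional on $\mathcal P_2(L^2(\nu))$, for example a truncated
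distance to a reference law. If $\Lip(\Psi)\|\hat h\|_{L^2(\nu)}<\beta_1$, then (A)
holds with $G=1$ and $\beta=\beta_1-\Lip(\Psi)\|\hat h\|_{L^2(\nu)}$.

Suppose that $\xi\in L^q$ and $h_c,\hat h\in L^2(\nu)\cap L^q(\nu)$ for some $q>2p$. The
process $\widetilde X=X+\beta_1Y$ has the deterministic noise coefficients $\sigma_c$
and $h_c+\Psi(\mu^U_t)\hat h$. By \eqref{eq:pair}, $\varphi(t,\cdot)$ is nondecreasing,
so $|X_t|\le|\widetilde X_t|+C$. The drift of $\widetilde X$ is therefore at most
$C(1+|\widetilde X_t|)$, and the Kunita and Gr\"onwall inequalities give \eqref{eq:mom}.
Hence $\mathcal E_N\le CN^{-1/p}$ for every mark measure $\nu$. For $p=1$ this is the
rate $1/N$ of a sample mean, although $\Psi$ is a nonsmooth functional of a law on an
infinite-dimensional space.
\end{example}

\begin{example}[Brownian mean-field BSDEs]
Let $\nu=0$, $p=2$ and $\xi\in L^q$ with $q>4$, and suppose that (C) holds. The driver
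may be any function of $(X,Y,Z)$ and its law satisfying Assumption~\ref{ass:lip}, and
the diffusion may be degenerate. By Remark~\ref{rem:mom} and Theorem~\ref{thm:poc},
$\mathcal E_N$ is $O(N^{-1/2})$ for $n\le3$, $O(N^{-1/2}\log^2N)$ for $n=4$, and
$O(N^{-2/n})$ for $n\ge5$. For $n=d=10$ and $m=5$ the exponent is $1/5$. Sampling in the
ambient dimension $n+m+md=65$ would give $2/65$.
\end{example}

\begin{example}[No rate for random coefficients]\label{ex:random}
Let $(e_i)$ be an infinite orthonormal family in $L^2(\nu)$, and enlarge $\F_0$ by an
independent index $I$ with law $(p_i)$. Take $n=m=1$, $\xi=0$, $b=\sigma=f=0$, $g=x$ and
the random coefficient $h=e_I$. Then $Y=X$ and $U=e_I$. The mass of every unsampled
$e_i$ must travel a distance at least $\sqrt2$, so
\[
\E W_1(\bar\mu^N_t,\mu_t)\ge\sum_ip_i(1-p_i)^N .
\]
Given any sequence $\varepsilon_N\to0$, choose $N_l\uparrow\infty$ with
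$\varepsilon_{N_l}\le2^{-l-1}$. For each $l\ge1$, spread mass $2^{-l}$ evenly over
$2N_l$ new indices. At $N=N_l$ the right-hand side is then at least
$2^{-l-1}\ge\varepsilon_{N_l}$. So bounds on the size of $U$ cannot replace
Theorem~\ref{thm:trans}.
\end{example}

\section{Conclusion}\label{sec:concl}

For deterministic Lipschitz coefficients, under Assumption~\ref{ass:str} and the forward
moment condition, dependence on the law of the jump integrand is compatible with an
algebraic rate of propagation of chaos. The exponent does not involve the backward
dimension, the Brownian dimension or the mark measure. The reason is
Theorem~\ref{thm:trans}, which provides spatial regularity of $(Z,U)$ without
differentiating the equation.

One gap remains in the exponents. When $p>1$, $n\ge3$ and the forward coefficients
depend on $k$, we have shown only that the best exponent lies between $2/(n+2p-2)$ and
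$\min\{1/p,2/n\}$. Extending Lemma~\ref{lem:occ} to such coefficients would close it. We
also make no claim that the logarithmic factors are sharp, and we have not treated
conditional laws under common noise.

\appendix
\section{From diagonal to global Lipschitz bounds}\label{app}

By~\cite[Remark~2.9]{FG}, the diagonal Lipschitz condition of that paper holds almost
everywhere under every coupling of two laws. In particular it holds under the product
coupling, which is all that is used below.

\begin{lemma}\label{lem:ext}
Let $F$ be Borel. Suppose that, for a.e.\ $t$ and all $\mu,\mu'\in\mathcal P_2(\HH)$,
the first inequality of Assumption~\ref{ass:lip} holds for $\mu\otimes\mu'$-a.e.\
$(\theta,\theta')$. Then there is a Borel map $\widehat F$ such that, for a.e.\ $t$, it
satisfies that inequality at all arguments, and $\widehat F(t,\cdot,\mu)=F(t,\cdot,\mu)$
$\mu$-a.e.\ for every $\mu$. The same statement holds for $g$.
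\end{lemma}

\begin{proof}
Fix an admissible $t$ and omit it from the notation. Put
$\mu^{\theta,j}:=(1-\frac1j)\mu+\frac1j\delta_\theta$, so that
$W_p(\mu^{\theta,j},\mu)\to0$. The hypothesis holds at every pair of atoms. Hence
\[
\widehat F(\theta,\mu):=\lim_{j\to\infty}F(\theta,\mu^{\theta,j})
\]
exists and satisfies the inequality at all arguments. Setting $\widehat F=0$ on a Borel
null set containing the exceptional times makes it jointly Borel.

Fix $\mu$. For $\mu$-a.e.\ $\theta$, the hypothesis applies to $(\theta,\mu)$ and
$(\theta',\mu^{\theta',j})$ simultaneously for all $j$ and all $\theta'$ in a countable
dense set. Letting $j\to\infty$ gives
$|F(\theta,\mu)-\widehat F(\theta',\mu)|\le L|\theta-\theta'|$. Now let
$\theta'\to\theta$.
\end{proof}

In \eqref{eq:mv} and Assumption~\ref{ass:str} the coefficients are evaluated at a
variable and its own law. In \eqref{eq:part} they are evaluated at atoms of the measure
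argument. Replacing $(F,g)$ by $(\widehat F,\widehat g)$ therefore changes none of them.

\end{document}
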